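# On-line Tuning in Every Geometry at an Iterated-Logarithm Price

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret attainable in on-line linear optimization depends on the norms of the gradients, which are unknown in advance. For Euclidean and $p$-norm problems, a self-confident learning rate removes the need to know them. We determine what this ignorance can cost in general. For every norm on $\mathbb R^n$ and every compact convex comparison class, one algorithm has regret within a factor $O(1+\log^*\min\{n,T\})$ of the minimax regret of a learner who is told all $T$ gradient norms beforehand, though not their order. Here $\log^*$ is the iterated logarithm. The algorithm is defined through the minimax theorem and is not claimed to be efficient. We construct problems on which no algorithm improves this factor.

Tuning a learning rate does not achieve this. For follow-the-regularized-leader algorithms whose rate sees the data only through the gradient norms, a factor $O(\log T)$ is always attainable with a regularizer designed for horizon $T$, and on some problems $\Omega(\log T/\log\log T)$ is unavoidable. Finally, if the informed learner also knows the order of the norms, then on some problems every algorithm loses a power of $\log T$.

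## 1 Introduction

Auer and Gentile [AG00] showed that the $p$-norm algorithms can set their learning rate from their own past losses and still obtain, up to a constant, the bound of the best off-line tuning. We ask whether this is a property of those particular geometries or of on-line learning in general. To compare on-line and off-line tuning without favouring any algorithm, we represent off-line tuning by the minimax regret of a learner who has been given the missing information.

### 1.1 An illustrating example

Let $a_1,\dots,a_T$ be the norms of the gradients. On the Euclidean ball, a learner who knows these numbers has minimax regret of order $(\sum_t a_t^2)^{1/2}$ [ABRT08]. Only one statistic matters, and a self-confident algorithm replaces it by its current value.

Now let the comparison class be the cube $[-1,1]^n$, and measure gradients in the 1-norm. For $T\le n$ the minimax regret is $\sum_t a_t$: predicting zero achieves it, and random signs on distinct coordinates force it. For long sequences of equal norms it is of order $(n\sum_t a_t^2)^{1/2}$. The second formula is too large by a factor of order $\sqrt n/\ln n$ when $a_t=1/t$ and $T=n$. Thus large and small gradients have to be accounted for differently. The cube has two such regimes, and a general problem may have a different one at every scale.

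### 1.2 Earlier tunings and the doubling trick

Bounds proportional to $(\sum_t a_t^2)^{1/2}$ can be obtained without prior knowledge whenever there is a bounded strongly convex regularizer [AG00, MS10, DHS11, OP18]. As the example shows, such bounds need not be optimal.

For general symmetric problems, Srebro, Sridharan and Tewari [SST11] showed that mirror descent matches every attainable power-law bound up to $O(\log^2T)$. Gatmiry, Schneider and Jegelka [GSJ24] obtained the best coefficient of $\sqrt T$ up to a constant. Johnson et al. [JMPR25] showed that on $\ell_q$ balls with $q>2$, no fixed separable regularizer is optimal in all dimensions. These three works bound all gradient norms by one known number.

Rakhlin and Sridharan [RS17] relate bounds involving $\sum_t a_t^p$ to martingale type. Foster, Rakhlin and Sridharan [FRS17] compete with the empirical Rademacher complexity. This is a more demanding target than ours, but their factor depends on the UMD constant of the space, which can be polynomial in $n$.

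One might expect the doubling trick to settle our question: guess a bound $\beta$ on the informed learner's regret, and restart when the guess is exceeded. But very different collections of norms can have minimax regret at most $\beta$, and each comes with its own optimal algorithm. It is not clear what to run between two restarts. Our main lemma says that one algorithm serves all of these collections with regret $O(\beta\log^*T)$.

### 1.3 The formal learning model

A *problem* consists of a norm $\|\cdot\|$ on $\mathbb R^n$ and a compact convex set $K\subset\mathbb R^n$ with at least two points. In trial $t$ the algorithm chooses $w_t\in K$, receives a vector $g_t$, and gains $w_t\cdot g_t$. Put
$$\theta_t=g_1+\dots+g_t,\qquad h(\theta)=\max_{u\in K}u\cdot\theta .$$
The regret is
$$R_T=h(\theta_T)-\sum_{t=1}^T w_t\cdot g_t .$$

If $-g_t$ is a subgradient at $w_t$ of a convex loss, then $R_T$ bounds the regret for that loss. In linear regression with square loss, $g_t=(y_t-\hat y_t)x_t$. Its norm is determined by the algorithm's own loss and the norm of the instance, so tuning by the numbers $\|g_t\|$ is self-confident in the sense of [AG00].

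For $a=(a_1,\dots,a_T)$, let $V(a)$ be the minimax value of $R_T$ over the sequences satisfying $\|g_t\|\le a_{\pi(t)}$ for all $t$ and some permutation $\pi$. The minimax algorithm may depend on $a$ in any way. In particular it may use the largest norm, the sum of squares, or any other symmetric statistic. Let $V^{\rm ord}(a)\le V(a)$ be the value when $\pi$ must be the identity.

We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most 1, and
$$\Lambda_T=1+\log^*\min\{n,T\}.$$
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.4 Two ways of tuning

We consider arbitrary algorithms (Sections 2 and 3), and algorithms that fix a regularizer and tune its learning rate from the gradient norms (Section 4). The table gives the best ratio of regret to benchmark, on the worst problem in any dimension.

| Benchmark | Arbitrary algorithm | Tuned learning rate |
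|---|---|---|
| $V$ | $\Theta(\log^*T)$ | $\Omega(\frac{\log T}{\log\log T})$ and $O(\log T)$ |
| $V^{\rm ord}$ | $\Omega\big((\frac{\log T}{\log\log T})^{1/3}\big)$ and $O(\log T)$ | $\Omega(\frac{\log T}{\log\log T})$ and $O(\log T)$ |

## 2 A self-confident algorithm for every problem

**Theorem 1** *For every problem there is a deterministic algorithm, given no information about $T$ or about the norms, such that for all $T$ and all $g_1,\dots,g_T\in\mathbb R^n$,*
$$R_T\le O(\Lambda_T)\;V(\|g_1\|,\dots,\|g_T\|).$$

Translating $K$ does not change the regret, and scaling $K$ does not change the ratio. In the upper bounds we therefore assume that $0\in K$ and that $K$ has diameter 1 in the dual norm. Then $h$ is subadditive and 1-Lipschitz, $0\le h(g)\le\|g\|$, and $h(g)-w\cdot g\le\|g\|$ for $w\in K$.

### 2.1 Sign processes and the algorithm

A *profile* is a finite multiset of positive numbers. The profile of a sequence of vectors consists of their nonzero norms. Its *energy* is the sum of the squares of its elements. A profile $b$ *fits in* $a$ if the elements of $b$ can be matched to distinct elements of $a$ that are at least as large.

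A *sign process* is a finite sequence $(z_t,\epsilon_t)$ on a finite filtered probability space. The *step* $z_t\in\mathbb R^n$ is $\mathcal F_{t-1}$-measurable, and $\epsilon_t$ is an $\mathcal F_t$-measurable fair sign independent of $\mathcal F_{t-1}$. The *value* of the process is $\mathbb E\,h(\sum_t\epsilon_tz_t)$. Replacing steps by zero according to a predictable rule gives another sign process.

For a family $\mathcal A$ of profiles, $S(\mathcal A)$ is the supremum of the values of sign processes whose profile lies in $\mathcal A$ on every outcome. We write $S(a)$ when $\mathcal A$ consists of the profiles that fit in $a$. This quantity is monotone and positively homogeneous in $a$, and
$$\tfrac14\Big(\sum_t a_t^2\Big)^{1/2}\le S(a)\le V(a). \tag{1}$$
For the first inequality take $z_t=a_te$, where $\|e\|=1$ and $h(e)+h(-e)=1$, and use Khintchine's inequality $\mathbb E|\sum_t\epsilon_ta_t|\ge\frac12(\sum_ta_t^2)^{1/2}$. For the second, present the nonzero vectors $\epsilon_tz_t$ to the learner, followed by zeros. The learner's expected gain is zero.

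The following converse is proved in the appendix.

**Lemma 2** *Let $\mathcal A$ contain every profile that fits in one of its members, and let $S(\mathcal A)<\infty$. Then some algorithm has regret $O(S(\mathcal A))$ on every sequence whose profile is in $\mathcal A$. In particular, $V(a)=O(S(a))$.*

The algorithm of Theorem 1 is given in Figure 1. There $S_t=S(\|g_1\|,\dots,\|g_t\|)$ and
$$\mathcal A(\gamma,\beta)=\{b:\ S(b)\le\beta,\ \ 1+\log^*\min\{n,|b|\}\le\gamma\}.$$

> 1. Predict arbitrarily until the first nonzero $g_t$ has been received.
> 2. From then on, after each trial $t$, round $\Lambda_t$ and $S_t$ up to integer powers of two, $\gamma$ and $\beta$.
> 3. If the pair $(\gamma,\beta)$ is new, start a fresh copy of the algorithm of Lemma 2 for $\mathcal A(\gamma,\beta)$. Otherwise continue with the current copy.
>
> **Figure 1:** The self-confident algorithm for an arbitrary problem.

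### 2.2 Analysis of the algorithm

We need three lemmas in order to bound $S(\mathcal A(\gamma,\beta))$. The first converts a bound in expectation into a pathwise bound, in the manner of [RS17, FRS18].

**Lemma 3** *Let $\mathcal A$ be closed under deleting elements of a profile, with $S(\mathcal A)<\infty$. For every sign process with profile in $\mathcal A$ there are predictable numbers $c_t$, with $|c_t|\le\|z_t\|$, such that*
$$h\Big(\sum_t\epsilon_tz_t\Big)\le S(\mathcal A)+\sum_t\epsilon_tc_t .$$

**Proof.** For $b\in\mathcal A$, let $H(\theta,b)$ be the supremum of $\mathbb E\,h(\theta+\sum_t\epsilon'_tz'_t)$ over sign processes whose profile, joined with $b$, lies in $\mathcal A$. Then $H(0,\emptyset)=S(\mathcal A)$, $H(\theta,b)\ge h(\theta)$, and $H$ is 1-Lipschitz in $\theta$. If $b'=b\cup\{\|z\|\}\in\mathcal A$, then prefixing the step $z$ shows that
$$\tfrac12\big(H(\theta+z,b')+H(\theta-z,b')\big)\le H(\theta,b).$$
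Hence $H(\theta+\epsilon z,b')\le H(\theta,b)+\epsilon c$, where $c=\frac12(H(\theta+z,b')-H(\theta-z,b'))$. Sum this inequality along the process. $\square$

We use Lemma 3 together with the standard maximal inequality. If each of $N$ predictable sequences $c^{(i)}$ has sum of squares at most $\sigma^2$ on every outcome, then
$$\mathbb E\max_{i\le N}\sum_t\epsilon_tc^{(i)}_t\le\sigma\sqrt{2\ln N}. \tag{2}$$

The second lemma says that small steps can imitate large ones of the same energy. This is the idea behind the equivalence of type 2 and equal-norm type 2 (see [Jam78]). Put
$$e_a(s)=\sum_{i:\,a_i\le s}a_i^2,\qquad \mathcal M(a)=\{b:\ e_b(s)\le2e_a(s)\text{ for all }s\}.$$

**Lemma 4** $S(\mathcal M(a))\le8S(a)$.

**Proof.** Take a sign process with profile in $\mathcal M(a)$, and form a pool from four labelled copies of $a$. To each step $z_t\ne0$ assign a batch of unused pool elements not exceeding $\|z_t\|$. Take them largest first, until their energy reaches $\|z_t\|^2$. The energy of the batch is then below $2\|z_t\|^2$.

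The pool never runs short. Suppose it does at step $t$. Let $x>\|z_t\|$ be the smallest element still unused, with $x=\infty$ if there is none. Steps of norm at least $x$ have taken only elements that are at least $x$. So all pool elements below $x$ were taken by steps of norm below $x$. Writing $b$ for the profile up to and including step $t$, we obtain
$$4\sum_{a_i<x}a_i^2<2\sum_{b_i<x}b_i^2,$$
which contradicts $b\in\mathcal M(a)$.

Let $c_1,\dots,c_l$ be the batch of $z_t$. Draw fresh signs $\epsilon'_i$, and put $\xi=\sum_i\epsilon'_ic_i$ and $\mu=\mathbb E|\xi|\ge\|z_t\|/2$. Replace $z_t$ by the $l$ steps $c_iz_t/(2\mu)$, whose norms are at most $c_i$. Continue the original process with $\epsilon_t=\operatorname{sign}\xi$, breaking ties by $\epsilon'_1$.

This sign is fair, and the mean of $\xi$ given $\epsilon_t$ and the past is $\epsilon_t\mu$. Given the original process, the new sum therefore has mean $\frac12\sum_t\epsilon_tz_t$. By Jensen's inequality the new value is at least half the old one. Splitting the new steps by label shows that the new value is at most $4S(a)$. $\square$

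The third lemma extracts a set of representatives whose size depends only on the number of coordinates. The combination of a symmetric game with sampling comes from work on majority tournaments [ABK+06].

**Lemma 5** *Every finite nonempty $A\subset(\mathbb R\cup\{\infty\})^m$ has a subset $\mathcal N$, with $\ln|\mathcal N|=O(m^2)$, that has the following property. For each $x\in A$ there is a distribution $\nu_x$ on pairs $(y,I)$, where $y\in\mathcal N$ and $I\subseteq\{i:y_i\le x_i\}$, such that $\nu_x(i\in I)=1/8$ for every $i$.*

**Proof.** Fix a nonzero $\mu\in\{0,\dots,2m\}^m$. The game on $A\times A$ with payoff $\sum_i\mu_i(\mathbf 1[y_i<x_i]-\mathbf 1[y_i>x_i])$ is antisymmetric, so its value is zero. Hence some distribution $\pi$ on $A$ satisfies
$$\sum_i\mu_i\,\pi(y_i\le x_i)\ge\tfrac12\sum_i\mu_i\qquad\text{for all }x\in A .$$
The empirical distribution function of $N$ independent samples is uniformly within $1/4$ of the true one, except with probability $2e^{-N/8}$ [Mas90]. So some sample of size $O(\ln 2m)$ from $\pi$ has this accuracy in all $m$ coordinates. For every $x$, some point $y$ of that sample has $\sum_i\mu_i\mathbf 1[y_i\le x_i]\ge\frac14\sum_i\mu_i$. Let $\mathcal N$ be the union of these samples over all $\mu$.

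Fix $x$. For a probability vector $p$ take $\mu_i=\lfloor2mp_i\rfloor$, so that $\sum_i\mu_i\ge m$. Then some $y\in\mathcal N$ has $\sum_ip_i\mathbf 1[y_i\le x_i]\ge1/8$. By the minimax theorem there is a distribution on $\mathcal N$ under which every event $y_i\le x_i$ has probability at least $1/8$. Delete indices from $\{i:y_i\le x_i\}$ at random to make each probability exactly $1/8$. $\square$

We can now prove the main lemma. A profile will be described by the scales at which its remaining energy is halved. By Lemma 5, guessing $m$ of these scales well enough takes a number of bits polynomial in $m$. By (2), that many bits cost little on steps of exponentially small energy. Each stage of the proof can therefore handle exponentially more scales than the previous one.

**Lemma 6** *Suppose that on every outcome the profile $a$ of a sign process has at most $T$ elements and satisfies $S(a)\le\beta$. Then the value of the process is $O(\beta\Lambda_T)$.*

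**Proof.** Scale so that $\beta=1/4$. By (1), every profile of the process has energy at most 1. For integers $r\ge0$ define
$$s_r(a)=\min\{s:\ e_a(s)>2^{-r}\},$$
with $\min\emptyset=\infty$. Then $s_0(a)=\infty$, and the elements of $a$ below $s_r(a)$ have energy at most $2^{-r}$.

*Stages and pieces.* Let $r_0=0$ and $r_\ell=12\cdot2^{r_{\ell-1}/3}$. Stage $\ell$ consists of the indices $r_{\ell-1}<r\le r_\ell$. Apply Lemma 5 to the vectors $(s_r(a))_{r\text{ in stage }\ell}$, where $a$ ranges over the profiles of the process. We regard the resulting set $\mathcal N_\ell$ as a set of such profiles. Put
$$G_\ell=\{s_r(y):\ y\in\mathcal N_\ell,\ r\text{ in stage }\ell\}.$$

Fix an outcome with profile $a$. For $r$ in stage $\ell$, let $s'_r$ be the largest element of $G_\ell$ not exceeding $s_r(a)$. There is one by Lemma 5. Set $\tilde s_0=\infty$ and $\tilde s_r=\min\{\tilde s_{r-1},s'_r\}$, and call the interval $[\tilde s_r,\tilde s_{r-1})$ *piece $r$*. Note that $\tilde s_r\le s_r(a)$, and that $\tilde s_r=s'_r$ if piece $r$ is nonempty.

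Let $(y,I)$ be in the support of the distribution $\nu_a$ for stage $\ell$, and let $J$ be the union of the pieces indexed by $I$. We claim that the profile $b$ of the steps with norm in $J$ satisfies
$$b\text{ has energy at most }2^{-r_{\ell-1}},\qquad b\in\mathcal M(y). \tag{3}$$
The first assertion holds because all these norms are below $s_{r_{\ell-1}}(a)$.

For the second, take $s$ with $e_b(s)>0$. Let $r\in I$ be the smallest index of a piece containing an element of $b$ that is at most $s$. All such elements are below $s_{r-1}(a)$, so $e_b(s)\le2^{1-r}$. On the other hand, $s_r(y)$ belongs to $G_\ell$ and is at most $s_r(a)$. Thus $s_r(y)\le s'_r=\tilde s_r\le s$, which gives $e_y(s)>2^{-r}$. This proves (3).

*The cost of a stage.* Each set $J$ is a union of at most $r_\ell$ intervals with endpoints in $G_1\cup\dots\cup G_\ell\cup\{\infty\}$. So, over all outcomes, only $\exp(O(r_\ell^3))$ pairs $(y,J)$ occur.

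For each fixed pair define a sign process as follows. Keep step $t$ if $\|z_t\|\in J$ and if the steps kept so far, together with $z_t$, satisfy (3). This rule is predictable. Let $\theta^{y,J}$ be the signed sum of the kept steps. Lemmas 3 and 4 and inequality (2) give
$$\mathbb E\max_{(y,J)}h(\theta^{y,J})\le 8\cdot\tfrac14+O\Big(\sqrt{2^{-r_{\ell-1}}r_\ell^3}\Big)=O(1).$$

Return to the fixed outcome. Condition (3) is inherited by submultisets. Hence, for the pairs arising from its own $\nu_a$, every step with norm in $J$ is kept. Let $\theta^{(\ell)}$ be the signed sum of all steps in the pieces of stage $\ell$. Every piece is selected with probability exactly $1/8$, so
$$\theta^{(\ell)}=8\,\mathbb E_{\nu_a}\theta^{y,J},\qquad\text{and thus}\qquad h(\theta^{(\ell)})\le8\max_{(y,J)}h(\theta^{y,J}).$$
Therefore $\mathbb E\,h(\theta^{(\ell)})=O(1)$.

*The remaining steps.* Stop at the first stage whose last index $r$ satisfies $2^r\ge\min\{n,T\}$. This takes $O(\Lambda_T)$ stages. The remaining steps have norms in $J=(0,\tilde s_r)$ and energy at most $2^{-r}$, and there are $\exp(O(r^2))$ possibilities for $J$. For each of them, keep the steps with norm in $J$ as long as their energy stays at most $2^{-r}$.

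Let $\mathcal E$ be the family of profiles with at most $T$ elements and energy at most $2^{-r}$. Then
$$S(\mathcal E)\le\sqrt{2^{-r}\min\{n,T\}}\le1 .$$
The bound with $T$ is the Cauchy–Schwarz inequality. For the bound with $n$, take second moments in a Euclidean norm satisfying $\|\cdot\|\le|\cdot|\le\sqrt n\,\|\cdot\|$, which exists by John's theorem. By Lemma 3 and (2), the remaining steps contribute at most $1+O(r2^{-r/2})=O(1)$.

Subadditivity of $h$ completes the proof. $\square$

**Proof of Theorem 1.** Call a trial a *break* if it produces a new pair $(\gamma,\beta)$. By (1), the regret on that single trial is at most $\|g_t\|\le4S_t\le4\beta$. The trials after it and before the next break have a profile in $\mathcal A(\gamma,\beta)$. By Lemmas 2 and 6, the regret on them is $O(\gamma\beta)$.

Regret is subadditive over any partition of the trials, because $h$ is subadditive. The product $\gamma\beta$ at least doubles at each break, and its last value is at most $4\Lambda_TS_T$. Hence $R_T=O(\Lambda_TS_T)$, and (1) gives the theorem. $\square$

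## 3 Lower bounds for arbitrary algorithms

The iterated logarithm cannot be removed. The obstruction is that later norms can encode earlier signs. A learner who is told the norms has then been told almost all the signs, while an on-line learner receives this information too late.

**Theorem 7** *For all sufficiently large $n$ and $T$ there is a problem in $\mathbb R^n$, with $K=-K$, on which every algorithm has a nonzero sequence with*
$$R_T=\Omega(\Lambda_T)\;V(\|g_1\|,\dots,\|g_T\|).$$
*This holds even if the algorithm knows $T$ and is told $\|g_t\|$ before choosing $w_t$.*

**Proof.** Let $b_k=2^{k(k+1)}$, so that $b_{k+1}/b_k=4^{k+1}$. We build a tree with $m$ levels, whose nodes we call *boxes*. Number the boxes $1,2,\dots$ in breadth-first order. Box $k$ has $b_k^3$ coordinates of its own. Unless it is on the last level, it has one child for each sign vector on these coordinates.

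A *branch* $\omega$ chooses a sign vector on the root, moves to the corresponding child, chooses a sign vector there, and so on through all $m$ levels. On each box $k$ of the branch, let $u^\omega$ equal $1/b_k$ times the chosen signs. Elsewhere let it be zero. Let $K$ be the convex hull of the vectors $\pm u^\omega$, and let $\|\cdot\|$ be the 1-norm.

If the first $\ell$ levels contain $N_\ell$ boxes, then $N_{\ell+1}\le N_\ell(1+2^{b_{N_\ell}^3})$. So the dimension is at most a tower of twos of height $O(m)$, and we can take $m=\Omega(\Lambda_T)$ with dimension at most $\min\{n,T\}$. Unused coordinates and trials are filled with zeros.

The adversary walks down the tree. In box $k$ it presents $\pm b_k^{-2}e_i$, with a fair sign, for each coordinate $i$ of the box. It then moves to the child named by these signs. The comparator of the resulting branch gains 1 per box, and every algorithm gains zero in expectation. So on some branch $R_T\ge m$.

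It remains to show that $S(a)\le5$ for the profile $a$ of each branch $\omega$, because Lemma 2 then gives $V(a)=O(1)$. Let $k_1<\dots<k_m$ be the boxes of $\omega$, and take a sign process that fits in $a$. The *type* of a nonzero step is the largest $j\in\{k_1,\dots,k_m\}$ with $\|z_t\|\le b_j^{-2}$. There are at most $2b_j^3$ steps of type $j$. Split each of them into its components in boxes numbered above $j$, in boxes numbered below $j$, and in box $j$.

*Components above $j$.* On these coordinates all comparators are at most $1/b_{j+1}$ in absolute value. The contribution to $h$ is at most $\sum_j2b_j/b_{j+1}\le1$.

*Components below $j$.* Let $\theta^{(k)}$ be the signed sum of these components in box $k$. By orthogonality of the increments,
$$\mathbb E\|\theta^{(k)}\|_2^2\le\sum_{j>k}2/b_j\le4/b_{k+1}.$$
The expected contribution is therefore at most
$$\sum_k\frac{\mathbb E\|\theta^{(k)}\|_1}{b_k}\le\sum_kb_k^{1/2}\,\mathbb E\|\theta^{(k)}\|_2\le\sum_k2\sqrt{b_k/b_{k+1}}\le1 .$$

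*Components in box $j$.* Let $\phi^{(j)}$ be their signed sum. For any branch $\omega'$, let $k_\ell$ be the last box it shares with $\omega$. Then $u^{\omega'}$ equals $u^\omega$ on $k_1,\dots,k_{\ell-1}$ and vanishes on $k_{\ell+1},\dots,k_m$. Box $k_\ell$ contributes at most 2. So these components contribute at most $2+\sum_j|u^\omega\cdot\phi^{(j)}|$. The vector $u^\omega$ is fixed, so the expectation is at most $2+\sum_j\sqrt{2}\,b_j^{-3/2}\le3$. $\square$

The order of the norms can carry much more information than their multiset. The next theorem shows that $V$ cannot be replaced by $V^{\rm ord}$ in Theorem 1. Its proof is in the appendix.

**Theorem 8** *For all sufficiently large $T$ there is a problem, with $K=-K$, on which every algorithm has a nonzero sequence with*
$$R_T=\Omega\Big(\big(\tfrac{\log T}{\log\log T}\big)^{1/3}\Big)\;V^{\rm ord}(\|g_1\|,\dots,\|g_T\|).$$

## 4 Quasi-additive algorithms with a tuned learning rate

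A *regularizer* is a lower semicontinuous function $\psi:K\to[0,\infty]$ with minimum 0. Given learning rates $\eta_t=1/\lambda_t$, consider
$$w_t\in\arg\max_{w\in K}\{w\cdot\theta_{t-1}-\lambda_t\psi(w)\}. \tag{4}$$
This is follow the regularized leader. It is the quasi-additive update with the current rate applied to all past trials, as in the adaptive Weighted Majority algorithm of [AG00]. When $\theta_{t-1}=0$ we take $w_t$ to minimize $\psi$, whatever the rate. Write
$$F_\lambda(\theta)=\max_{w\in K}\{w\cdot\theta-\lambda\psi(w)\},\qquad F_0=h .$$
Then $F_\lambda(\theta)$ is convex in $\theta$ and nonincreasing in $\lambda$. Also $F_\lambda(0)=0$ and $w_t\in\partial F_{\lambda_t}(\theta_{t-1})$.

### 4.1 A self-confident rate for every problem

Let $v(N)=S(1,\dots,1)$, with $N$ ones. Let $a_t^{(N)}$ be the $N$-th largest of $\|g_1\|,\dots,\|g_t\|$, and put
$$Q_t=\max_{N\le t}v(N)\,a_t^{(N)},\qquad Q_0=0 .$$

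**Theorem 9** *For every problem, normalized as in Section 2, and every $T\ge2$, there is a convex regularizer for which (4) with $\lambda_t=8Q_{t-1}$ guarantees*
$$R_T\le O(\log T)\,Q_T\le O(\log T)\;V^{\rm ord}(\|g_1\|,\dots,\|g_T\|).$$

**Proof.** The second inequality follows by playing a scaled sign process on the $N$ trials with the largest bounds.

For the first, let $\kappa=\lceil\log_2T\rceil$. For $0\le k<\kappa$, *class $k$* is the interval $(2^{-k-1},2^{-k}]$, and $n_k$ is the least $N$ with $v(N)\ge2^k$. Since $v(N)\le v(N-1)+1$, we have $v(n_k)\le2^{k+1}$. Set $\rho(s)=2/n_k$ on class $k$, and $\rho(s)=s$ outside the classes. Following Pisier's renorming construction [Pis75], also used in [SST11], define
$$\Phi(\theta)=\sup\ \mathbb E\Big[h\Big(\theta+\sum_t\epsilon_tz_t\Big)-\sum_t\rho(\|z_t\|)\Big],$$
where the supremum is over all sign processes.

A step outside the classes adds no more to $h$ than its charge $\rho$. Cut the $N_k$ steps of class $k$ into consecutive groups of $n_k$. Given that a group has begun, its value is at most $2^{-k}v(n_k)\le2$, and at most $1+N_k/n_k$ groups begin. Each class thus exceeds its charge by at most 2 in expectation. It follows that $h\le\Phi\le h+2\kappa$.

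The function $\Phi$ is convex, and prefixing a step gives
$$\Phi(\theta+z)+\Phi(\theta-z)-2\Phi(\theta)\le2\rho(\|z\|). \tag{5}$$
Take $\psi=\Phi^*+\Phi(0)$, where $\Phi^*$ is the convex conjugate. Then $0\le\psi\le2\kappa$ on $K$, and $F_\lambda(\theta)=\lambda(\Phi(\theta/\lambda)-\Phi(0))$. As $\lambda_t$ is nondecreasing, telescoping gives
$$R_T\le2\kappa\lambda_T+\sum_tD_t,\qquad D_t=F_{\lambda_t}(\theta_t)-F_{\lambda_t}(\theta_{t-1})-w_t\cdot g_t .$$
Always $D_t\le\|g_t\|\le4Q_t$. If $\lambda_t>0$, convexity and (5) also give $D_t\le2\lambda_t\rho(\|g_t\|/\lambda_t)$.

For an integer power of two $\beta$, consider the trials with $\beta/2<Q_{t-1}\le Q_t\le\beta$. For them $\|g_t\|\le4\beta<\lambda_t\le8\beta$. If $N\ge1$ of the numbers $\|g_t\|/\lambda_t$ lie in class $k$, then $v(N)\,2^{-k-1}\,4\beta\le\beta$, so $N<n_k$. These trials therefore contribute at most $16\beta(2\kappa+T2^{-\kappa})$. The sum over $\beta<2Q_T$ is $O(\kappa Q_T)$.

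In every other trial with $g_t\neq0$, the number $Q_t$ enters a new dyadic interval. Those trials contribute $O(Q_T)$ in total. $\square$

### 4.2 No schedule does much better

**Theorem 10** *For all sufficiently large $T$ there are a problem with $K=-K$ and a nonzero sequence $a=(a_1,\dots,a_T)$ with the following property. For every regularizer and all positive $\lambda_1,\dots,\lambda_T$, some sequence with $\|g_t\|=a_t$ makes (4) suffer*
$$R_T=\Omega\Big(\frac{\log T}{\log\log T}\Big)\,V(a).$$

The norms are fixed in this statement. It therefore covers every rule, monotone or not, that computes the rate from past or even future norms.

**Proof.** *The problem.* Let $m\ge2$, $b=m^3$ and $q=8m$. There are boxes $j=1,\dots,m$, where box $j$ has $mb^{3j}$ coordinates, and there is one dummy coordinate. Use the 1-norm, and define $K$ by
$$h(\theta)=\max_j b^{-j}\|\theta^{(j)}\|_1,$$
where $\theta^{(j)}$ is the component in box $j$. All of $K$ vanishes on the dummy coordinate. The adversary can use that coordinate to idle, or to pad a vector to the prescribed norm, and we omit it from the notation.

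The trials form $m+1$ *windows*, numbered $0,\dots,m$, with *phase $j$* between windows $j-1$ and $j$. Phase $j$ has $b^{3j}$ trials of norm $b^{-2j}$. Each window has $W$ trials of norm
$$\tau=4q\Delta/W,\qquad\text{where }\Delta=q^q\,m\,b^m .$$
Choose a multiple $W=m^{O(m)}$ of $4q$ so large that $\tau<b^{-2m}$ and $T_0\tau^2\le b^{-m-1}$, where $T_0$ is the total number of trials. Since $T_0=m^{O(m)}$, we can take $m=\Omega(\log T/\log\log T)$ and append trials of norm zero.

*The benchmark is bounded.* In a sign process that fits in $a$, give type $m+1$ to the nonzero steps of norm at most $\tau$. Give each other nonzero step the largest type $j\le m$ with $\|z_t\|\le b^{-2j}$. There are at most $2b^{3j}$ steps of type $j\le m$.

The components of type-$j$ steps in boxes $k\ge j$ contribute at most $\max_kb^{-k}\sum_{j\le k}2b^j\le4$. The steps of type above $k$ have energy at most $4b^{-k-1}$. So, as in Theorem 7, the other components contribute in expectation at most
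$$\sum_kb^{-k}\sqrt{mb^{3k}\cdot4b^{-k-1}}=2 .$$
Hence $V(a)=O(1)$. Let $R$ be the worst-case regret of (4) on sequences with these norms. We show that $R\ge m/10$, and may assume $R\le m$.

*Trips.* Any $W/(4q)$ trials of a window suffice to move the cumulative vector, in equal steps, from 0 to a point $\theta$ with $\|\theta\|\le\Delta$, or back. We claim:

- an outward trip on trials with $\lambda_t\ge\lambda$ gains the algorithm at most $F_\lambda(\theta)$;
- a return trip on trials with $\lambda_t\le\lambda$ gains it at most $-F_\lambda(\theta)$.

Indeed, let $f(x)=F_1(x\theta)$. At position $x\theta$ we have $w_t\cdot\theta\in\partial f(x/\lambda_t)$. On an outward step this is at most $f'_+(x/\lambda)$, and on a return step it is at least $f'_-(x/\lambda)$. By convexity, the gain of either step is at most the change in $\lambda f(x/\lambda)=F_\lambda(x\theta)$. For $\lambda=0$ the outward claim is trivial.

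Define the *slack*
$$s(\theta,\lambda)=h(\theta)-F_\lambda(\theta).$$
For $\lambda>0$ it equals $\min_w\{h(\theta)-w\cdot\theta+\lambda\psi(w)\}$. It is nonnegative, concave and nondecreasing in $\lambda$. It does not decrease when $\theta$ is scaled up.

Rescale $\psi$ and the $\lambda_t$ so that the largest of the windows' medians of $\lambda_t$ is 1. A single outward trip in that window shows that
$$s(\theta,1)\le R\qquad\text{whenever }\|\theta\|\le\Delta .$$
In each window $j$, at least half the trials have $\lambda_t\le1$. So there is $\mu_j\in\{1/q,2/q,\dots,1\}$ such that $W/(2q)$ of them have $\lambda_t\in(\mu_j^-,\mu_j]$, where $\mu_j^-=\mu_j-1/q$. Reserve the first half of these trials for a return trip and the second half for an outward trip.

*The largest slack is almost linear in $\lambda$.* Let $\Theta$ consist of the vectors that equal $\pm b^{-2j}$ on the first $ib^{3j}$ coordinates of some box $j$, with $0\le i\le m$, and vanish elsewhere. Their norms are at most $mb^m$.

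The function $r(x)=\max_{\theta\in\Theta}s(x\theta,1)$ is nondecreasing and lies in $[0,R]$ for $1\le x\le q^q$. Hence some $x\in\{1,q,\dots,q^{q-1}\}$ has $r(qx)\le r(x)+1/8$. Write $r=r(x)$, attained at $\theta^*$. For $\theta\in\Theta$ and $0\le\lambda\le1$,
$$s(\theta,\lambda)\le s(x\theta,\lambda)\le\max\{\lambda,1/q\}\,r(qx)\le r\lambda+\tfrac14,\qquad s(x\theta^*,\lambda)\ge r\lambda . \tag{6}$$
The second inequality uses the minimizer defining $s(qx\theta,1)$, and the last one uses concavity.

*The adversary.* Put $d_j=r(\mu_j-\mu_{j-1}^-)$, so that $\sum_jd_j\le2R$. Around phase $j$ the adversary has two excursions, both beginning and ending at 0.

**(A)** Draw $i$ uniformly from $\{0,\dots,m-1\}$. In window $j-1$, travel to the vector $\theta^i\in\Theta$ that has fair random signs on the first $ib^{3j}$ coordinates of box $j$. During the phase, extend it to $\theta^{i+1}$ by fresh fair signs, one per trial. Return in window $j$.

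The algorithm gains nothing in expectation during the phase, and $h(\theta^i)=i$. Its expected loss is therefore at least
$$1+\mathbb E\,s(\theta^i,\mu_{j-1}^-)-\mathbb E\,s(\theta^{i+1},\mu_j).$$
Since $i$ is uniform, $\mathbb E\,s(\theta^{i+1},\mu_j)\le\mathbb E\,s(\theta^i,\mu_j)+R/m$. If $\mu_j>\mu_{j-1}^-$, concavity and (6) give
$$s(\theta^i,\mu_j)-s(\theta^i,\mu_{j-1}^-)\le s(\theta^i,\mu_j)\big(1-\mu_{j-1}^-/\mu_j\big)\le d_j+\tfrac14 .$$
Otherwise this difference is at most 0. So the expected loss is at least $1-R/m-\max\{d_j,0\}-\frac14$.

**(B)** Travel to $x\theta^*$, idle during the phase, and return. By (6), the loss is at least $-d_j-\frac14$.

With probability $1/2$ the adversary uses (A). Otherwise it uses (B) if $d_j<0$, and idles if $d_j\ge0$. In either case the expected loss around phase $j$ is at least $\frac{1-d_j}2-\frac R{2m}-\frac14$. The final cumulative vector is 0, so the regret equals the total loss. Thus
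$$R\ge\frac m2-R-\frac R2-\frac m4,$$
which gives $R\ge m/10$. $\square$

## 5 Conclusions and open problems

Over all norms and comparison classes, not knowing the multiset of gradient norms costs a factor $\Theta(1+\log^*\min\{n,T\})$ in the worst case. So self-confident learning extends to every geometry with almost no loss. It cannot always be implemented by computing a learning rate from the norms: for the algorithms (4), the worst-case factor is $\log T$, up to a $\log\log T$ gap.

Three questions remain. The algorithm of Theorem 1 is not efficient, and we do not know an efficient one for general classes given by an oracle. Theorem 10 does not cover rates that look at the directions of the gradients, or updates that apply a new rate only to new trials. Finally, for arbitrary algorithms against $V^{\rm ord}$, the exponent of $\log T$ lies between $1/3$ and 1, and its exact value is open.

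## A Appendix

We prove Lemma 2 and Theorem 8.

### Proof of Lemma 2

The minimax and symmetrization steps are standard; see [RST11]. The additional work is to control the profile after symmetrization.

*Minimax.* Call a sequence *admissible* if its profile is in $\mathcal A$. For an admissible $g_{1:t}$ let
$$U(g_{1:t})=\sup\ \mathbb E\Big[h(\theta_N)-\sum_{s=t+1}^Nh(\mathbb E_{s-1}g_s)\Big].$$
The supremum is over all finitely supported admissible random continuations of any finite length $N\ge t$, and $\mathbb E_{s-1}$ conditions on $g_{1:s-1}$. Clearly $U(g_{1:t})\ge h(\theta_t)$. For every finitely supported law $P$ of an admissible next vector,
$$\min_{w\in K}\mathbb E_P\big[U(g_{1:t},g)-w\cdot g\big]\le U(g_{1:t}).$$
We show below that $U(\emptyset)$ is finite, so taking point masses for $P$ shows that all values of $U$ are finite. The expectation is affine in $w$ and in $P$, and $K$ is compact and convex. By the minimax theorem, one $w$ satisfies the inequality for all $P$ at once. Predicting with it gives regret at most $U(\emptyset)$ at all times. By subadditivity of $h$,
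$$U(\emptyset)\le\sup\ \mathbb E\,h\Big(\sum_t(g_t-\mathbb E_{t-1}g_t)\Big).$$

*Symmetrization.* Generate $g_t$ as follows. Draw two independent vectors from its conditional law, and name them $p_t,q_t$ so that $\|p_t\|\ge\|q_t\|$. Draw a fair sign $\epsilon_t$. Let $g_t=p_t$ if $\epsilon_t=1$, and $g_t=q_t$ otherwise. Given the whole sequence $(g_s)$, the unused vector has mean $\mathbb E_{t-1}g_t$. By Jensen's inequality it suffices to bound the value of the sign process $z_t=p_t-q_t$.

*The profile of $(z_t)$.* Let $\sigma$ be the supremum of the elements of profiles in $\mathcal A$. By (1), $\sigma\le4S(\mathcal A)$. Trial $t$ has *class* $k\ge0$ if $2^{-k-1}\sigma<\|p_t\|\le2^{-k}\sigma$. The $i$-th trial of class $k$ is *good* if at least $i/4$ of the earlier trials of that class had sign $+1$. This is known before $\epsilon_t$ is drawn.

The expected number of bad trials in a class is at most
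$$\sum_{i\ge1}\Pr\big(\mathrm{Bin}(i-1,\tfrac12)<i/4\big)=O(1).$$
So the bad trials contribute $O(\sum_k2^{-k}\sigma)=O(\sigma)$ to the value.

Split the good trials into four processes according to $i$ modulo 4. Suppose the last good trial of class $k$ is its $i$-th. Then each process receives at most $\lceil i/4\rceil$ trials of that class, and $(g_t)$ contains at least $\lceil i/4\rceil$ vectors with norm in $(2^{-k-1}\sigma,2^{-k}\sigma]$. In class $k$ we have $\|z_t\|\le2^{1-k}\sigma$. After division by 4, the profile of each process therefore fits in the profile of $(g_t)$, and so lies in $\mathcal A$. The good trials contribute at most $16S(\mathcal A)$. $\square$

If admissibility instead means that $\|g_t\|\le a_t$ for all $t$, the first two steps show that $V^{\rm ord}(a)$ is at most twice the supremum of the values of sign processes with $\|z_t\|\le a_t$. We use this next.

### Proof of Theorem 8

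*The problem.* For large $m$, put $A=30m^2$, $b=m^{10}$ and $M_\ell=b^{3(\ell-1)A+2}$ for $\ell=1,\dots,m$. As in Theorem 7, we use the 1-norm and a tree of boxes with one child per sign vector. A branch now has $m$ *segments*, and segment $\ell$ consists of $M_\ell$ boxes.

Each box in segment $\ell$ has a *class* $k$ from the alphabet $\{(\ell-1)A+1,\dots,\ell A\}$, and has $b^{3k}/M_\ell$ coordinates. On it the comparator $u^\omega$ has entries $\pm b^{-k}$, and the adversary presents $\pm b^{-2k}e_i$ with fair signs. Again $K$ is the convex hull of the $\pm u^\omega$.

The comparator of the realized branch gains 1 per segment. So every algorithm has regret at least $m$ on some branch. A branch has at most $b^{3k}$ coordinates of class $k$, and at most $T_0=2b^{3Am}$ coordinates in all. Since $\ln T_0=O(m^3\ln m)$, we may take $m=\Omega((\log T/\log\log T)^{1/3})$.

The classes along segment $\ell$ spell a word of length $M=M_\ell$. We assign one word to each history of signs on the earlier segments, so that the following holds:

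> For the words $\sigma,\sigma'$ of two different histories, there is no nondecreasing, letter-preserving map from a set of $M/m$ positions of $\sigma$ to the positions of $\sigma'$.

To see that this is possible, choose the words independently and uniformly, and put $s=M/m$. An ordered pair fails with probability at most
$$\binom Ms\binom{2M}sA^{-s}\le(2e^2m^2/A)^s\le2^{-s}.$$
There are at most $2^{2M/b^2}$ histories, so a union bound applies.

*The benchmark.* Fix a branch $\omega$ and its sequence of norms $a$. Each trial inherits a class and a segment from $\omega$. We show that every sign process with $\|z_t\|\le a_t$ has value $O(1)$.

Replace $z_t$ by a random vector $\pm a_te_i$ with mean $z_t$, drawn before $\epsilon_t$. By Jensen's inequality the value does not decrease. So each trial *touches* one predictably chosen coordinate. Put $\delta=\sqrt{\ln(2T_0+1)/b}$, and note that $Am\delta=O(1)$. There are three kinds of trials.

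*The coordinate has a larger class than the trial.* These trials contribute at most $m/b$.

*The coordinate has a smaller class $k$.* The values of $\pm u^{\omega'}$ on the touched coordinates of class $k$ are specified by at most $b^{3k}$ pairs, each consisting of a time of first touch and a sign. Every such list defines predictable weights, and there are at most $(2T_0+1)^{b^{3k}}$ lists. The squared increments sum to at most $b^{-2k}\sum_{j>k}b^{-j}\le2b^{-3k-1}$. By (2), class $k$ contributes $O(\delta)$. All classes together contribute $O(Am\delta)$.

*The two classes agree.* Take a branch $\omega'$, and let $\ell'$ be the last segment in which it has the same word as $\omega$. Segment $\ell'$ contributes at most 1. In any segment $\ell$, the squared increments sum to at most $1/(bM_\ell)$. On the segments before $\ell'$, $u^{\omega'}$ equals the fixed vector $u^\omega$. Uniformly in $\omega'$, these segments contribute at most $m/\sqrt b$ in expectation.

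It remains to treat the segments $\ell>\ell'$. Among the trials of the third kind in segment $\ell$, call the deepest box of $\omega'$ touched so far, including the current trial, the *record*. Every trial that touches $\omega'$ touches either the record or a strict ancestor of it.

The record changes at most $M_\ell$ times, and it determines the signs of $\omega'$ on its strict ancestors. So the times of change specify predictable weights for the trials that touch strict ancestors. There are at most $(T_0+1)^{M_\ell}$ choices of these times. By (2), such trials contribute $O(\delta)$ per segment, uniformly in $\omega'$.

Finally, the trials of segment $\ell$ form $M_\ell$ consecutive runs, one for each letter of the word of $\omega$, and each run contributes at most $1/M_\ell$. Map every run in which the record is touched to the position of one such record box in the word of $\omega'$. This map is nondecreasing and preserves letters. So there are fewer than $M_\ell/m$ such runs, and they contribute less than $1/m$ per segment.

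The total is $O(1)$. Hence $V^{\rm ord}(a)=O(1)$ for every branch, which proves the theorem. $\square$
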